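\documentclass{article}
\usepackage[centering,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Laug}{L_{\mathrm{aug}}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Worst-Case Accuracy of Saddle-Point PID at Degenerate Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddle-point PID (SPPID) dynamics treat Lagrange multipliers as control inputs. They solve convex programs under Slater's condition and stabilize regular minimizers of nonconvex equality-constrained programs. We ask what remains at a minimizer that satisfies only the Mangasarian--Fromovitz constraint qualification (MFCQ) and quadratic growth.
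On a three-variable program of Arutyunov--Anitescu type with convex quadratic constraints, no continuous, time-invariant, finite-dimensional multiplier controller has a stable equilibrium at the minimizer. If the controller is $\mathcal C^2$, it has no stable compact invariant set there either.
On the same program, for all gains and almost every initial state, the asymptotic error $\limsup_{t}\norm{x(t)-x^\star}$ of SPPID is at least an absolute constant times $[(1+k_i)(1+k_p+k_i+k_d)]^{-1/2}$, where $k_d$ is an optional derivative gain on the inequalities.
Conversely, near any minimizer of a $\mathcal C^2$ program with MFCQ and quadratic growth, PI control with bounded initial multipliers has asymptotic error $O([k_p(1+k_i)]^{-1/2})$ once $k_p/(1+k_i)$ is large. In this range of gains the two bounds match.
If a single multiplier satisfies the second-order sufficient condition, large proportional gains give local convergence without any constraint qualification.
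\end{abstract}

\section{Introduction}
Consider the nonlinear program
\begin{equation}\label{eq:nlp}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\qquad h(x)=0,\quad g(x)\le 0,
\end{equation}
with $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ and $g\colon\R^n\to\R^m$ of class $\mathcal C^2$. The gradient flow of its Lagrangian,
\begin{equation}\label{eq:plant}
\dot x=-\nabla f(x)-J_h(x)^\top\lambda-J_g(x)^\top\mu,
\end{equation}
is a control system whose inputs are the multipliers. Centorrino, Hoteit, Balta and Lygeros~\cite{SPPID} close the loop with a PID law for $\lambda$ and an anti-windup PI law for $\mu$, and call the result the \emph{saddle-point PID} (SPPID) dynamics.

Two of their guarantees motivate this paper. For convex programs satisfying Slater's condition, SPPID converges to the Karush--Kuhn--Tucker (KKT) set for all positive gains, even if the multipliers are not unique~\cite[Theorem~3.2]{SPPID}. For nonconvex equality-constrained programs, a large proportional gain stabilizes every KKT point that satisfies the linear independence constraint qualification (LICQ) and the second-order sufficient condition (SOSC)~\cite[Theorem~4.2]{SPPID}. The authors leave open both a wider nonconvex theory and the use of derivative action on inequalities.

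The nonconvex counterpart of Slater's condition is MFCQ. Together with quadratic growth, it suffices for local linear convergence of an exact-penalty sequential quadratic programming method~\cite{Anitescu}. One may hope that well-tuned multiplier feedback does as well, which leads to the following question.
\begin{center}
\textit{How close can multiplier feedback bring the state to a minimizer\\ that satisfies only MFCQ and quadratic growth?}
\end{center}
We show that continuous feedback cannot in general stabilize such a minimizer, and that SPPID is then left with a persistent error. For PI gains with $k_p/(1+k_i)$ large, we determine the worst-case order of this error.

\subsubsection*{Literature review}
PID updates of multipliers were used in~\cite{Stooke}, and the control formulation was developed in~\cite{Cerone}. For inequalities, the PI law of~\cite{SPPID} gives the augmented primal--dual dynamics, whose exponential stability on strongly convex programs is studied in~\cite{QuLi,Tang}. A recent local analysis of PI multiplier feedback~\cite{LiuHu} allows nonconvexity, but assumes LICQ, SOSC and strict complementarity. The safe gradient flow~\cite{Allibhoy} is defined under MFCQ; it obtains its multipliers from a quadratic program whose solution need not be unique.

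Arutyunov~\cite{Arutyunov} and Anitescu~\cite{Anitescu} found minimizers satisfying MFCQ at which the Hessian of the Lagrangian has a negative critical direction for every multiplier. Anitescu also pointed out that no augmented Lagrangian is positive semidefinite there. Our test program is a variant of Baccari's three-constraint version of their example~\cite{Baccari}, reproduced in~\cite[Example~3.1]{Behling}, and we claim no novelty for it as a static problem. Indefiniteness of the Hessians does not by itself settle whether $x$ can converge while the multipliers keep moving, or how large the error is. On the positive side, the discrete method of multipliers converges locally under SOSC alone~\cite{FS}.

We also borrow three ideas from systems theory: an unstable uncontrollable mode prevents stabilization~\cite{Brockett}; a positive transverse Lyapunov exponent destabilizes an invariant set~\cite{ABS}; and the squared velocity is a useful energy for primal--dual flows~\cite{FP}.

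\subsubsection*{Contributions}
Let $k_p,k_i,k_d$ be the gains of the inequality channel, defined in~\eqref{eq:ineq} below. The design of~\cite{SPPID} has $k_d=0$.
\begin{enumerate}
\item On one program with three convex constraints and a concave objective, no continuous, time-invariant, finite-dimensional controller has a stable equilibrium at the minimizer. For $\mathcal C^2$ controllers, the same holds for compact invariant sets, so bounded oscillating multipliers do not help (Theorem~\ref{thm:any}). A relay solves the program globally.
\item On this program, for all $k_p,k_i>0$, $k_d\ge0$ and almost every initial state,
\[
\limsup_{t\to\infty}\norm{x(t)-x^\star}\ \ge\ \eps\,\big[(1+k_i)(1+k_p+k_i+k_d)\big]^{-1/2},
\]
with an absolute constant $\eps>0$ (Theorem~\ref{thm:lower}). Thus~\cite[Theorem~3.2]{SPPID} fails for every tuning once convexity of $f$ is dropped, even if the program has only one stationary point.
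\item At every minimizer of~\eqref{eq:nlp} with MFCQ and quadratic growth, PI control started nearby with bounded multipliers has asymptotic error $O([k_p(1+k_i)]^{-1/2})$. This requires that $k_p/(1+k_i)$ be large and that the two channels use matched gains (Theorem~\ref{thm:upper}). The bound in (ii) therefore has the right order in both gains over this range.
\item If some multiplier satisfies SOSC, then for large proportional gains the corresponding equilibrium of SPPID is stable and $x(t)\to x^\star$ locally, with no constraint qualification (Theorem~\ref{thm:sosc}).
\end{enumerate}
Items (ii) and (iii) are the main results, and we are not aware of earlier bounds of either kind.

\subsubsection*{Outline}
Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:obstruction} treats general controllers. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:example} exhibits an explicit periodic orbit, and Section~\ref{sec:conclusion} discusses what remains open.

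\section{Mathematical Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell_1$ norm, $\one$ for the all-ones vector and $\relu$ for the entrywise positive part. Let $c:=(h,g)$, $y:=(\lambda,\mu)$, $\mathcal Y:=\R^p\times\R^m_{\ge0}$ and $L(x,y):=f(x)+y^\top c(x)$.

\subsubsection*{Optimality Conditions}
At a feasible point $x^\star$, let $\Lambda$ be the set of $y\in\mathcal Y$ with $\nabla_xL(x^\star,y)=0$ and $y^\top c(x^\star)=0$, and put $H(y):=\nabla_x^2L(x^\star,y)$. The critical cone is
\[
\mathcal D:=\{d:\ \nabla f(x^\star)^\top d=0,\ J_h(x^\star)d=0,\ \nabla g_j(x^\star)^\top d\le0\text{ for all active }j\}.
\]
\emph{MFCQ} holds if $J_h(x^\star)$ has full row rank and some $d\in\ker J_h(x^\star)$ has $\nabla g_j(x^\star)^\top d<0$ for all active $j$. \emph{Quadratic growth} holds if $f(x)\ge f(x^\star)+\gamma_0\norm{x-x^\star}^2$ for some $\gamma_0>0$ and all feasible $x$ near $x^\star$. \emph{SOSC} holds at $y^\star\in\Lambda$ if $d^\top H(y^\star)d>0$ on $\mathcal D\setminus\{0\}$.

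We use the following standard facts~\cite{BS}. When all constraints are active, MFCQ means that $J_c(x^\star)^\top y\ne0$ for $y\in\mathcal Y\setminus\{0\}$. At a local minimizer with MFCQ, $\Lambda$ is nonempty and compact, and each $d\in\mathcal D$ admits $y\in\Lambda$ with $d^\top H(y)d\ge0$. Applied to $f-\gamma_0\norm{\cdot-x^\star}^2$, this shows that MFCQ and quadratic growth imply:
\begin{equation}\label{eq:second}
\text{for every } d\in\mathcal D\setminus\{0\}\text{ there is }y\in\Lambda\text{ with }d^\top H(y)d>0.
\end{equation}
Existence of a multiplier satisfying SOSC is~\eqref{eq:second} with the quantifiers exchanged.

\subsubsection*{The SPPID Dynamics}
The plant~\eqref{eq:plant} is driven by
\begin{subequations}
\begin{align}
\lambda&=\nu+k_p^{\rm eq}h(x)+k_d^{\rm eq}J_h(x)\dot x,& \dot\nu&=k_i^{\rm eq}h(x),\label{eq:eq}\\
\mu&=\relu\big(\xi+k_pg(x)+k_dJ_g(x)\dot x\big),& \dot\xi&=k_i(\mu-\xi).\label{eq:ineq}
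\end{align}
\end{subequations}
Proportional and integral gains are positive, and derivative gains are nonnegative. We write $w:=(\nu,\xi)$ and $\eta:=k_ik_p$. Since $\mu\ge0$, the orthant $\xi\ge0$ is forward invariant.

We allow $k_d>0$ only to strengthen the lower bound, where there are no equalities. The first equation in~\eqref{eq:ineq} is then the optimality condition of
\[
\min_{\mu\ge0}\ \tfrac12\mu^\top(I+k_dJ_gJ_g^\top)\mu-(\xi+k_pg-k_dJ_g\nabla f)^\top\mu .
\]
This problem is $1$-strongly convex, so $\mu$ is a well-defined, locally Lipschitz function of $(x,\xi)$.

\subsubsection*{Error Bounds and Unstable Manifolds}
\begin{lemma}[Hoffman's bound~\cite{Hoffman}]\label{lem:hoffman}
Let $F$ be a polyhedron and $A$ an affine map that vanishes somewhere on $F$. There is $C$ such that every $y\in F$ is within distance $C\norm{A(y)}$ of $\{y'\in F: A(y')=0\}$.
\end{lemma}

\begin{lemma}[Oseledets splitting and Pesin unstable manifold~\cite{Ruelle}]\label{lem:pesin}
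Let $\varphi$ be a $\mathcal C^2$ diffeomorphism of a compact manifold, with an invariant Borel probability measure. At almost every point $X$ the tangent space splits as $E^u\oplus E^{cs}$, where $\limsup_{k\to\infty}\frac1k\log\norm{D\varphi^k(X)d}\le0$ for $d\in E^{cs}$. Moreover, $E^u$ is tangent at $X$ to a $\mathcal C^1$ disk whose points $X'$ satisfy $\operatorname{dist}(\varphi^{-k}X',\varphi^{-k}X)\to0$.
\end{lemma}

\section{An Obstruction to Multiplier Control}\label{sec:obstruction}
\subsection{The Test Program}
Let $x=(u,z)\in\R^2\times\R$, $a_j:=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ and $q_j:=(a_j^\top u)^2$. Consider
\begin{equation}\label{eq:test}
\min_{u,z}\ z-\tfrac58\norm{u}^2\qquad\text{s.t.}\qquad g_j(x):=q_j-z\le0,\quad j=1,2,3.
\end{equation}
The constraints are convex. Each has derivative $-1$ in $z$, so Slater's condition holds and MFCQ holds at every feasible point. We identify $u$ with a complex number and put $\omega_j:=e^{2\pi\ii j/3}$.

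\begin{lemma}[Structure of the test program]\label{lem:test}
For~\eqref{eq:test}, the following statements hold.
\begin{enumerate}
\item The origin is the unique minimizer and has quadratic growth. The KKT points are the pairs $(0,\mu)$ with $\mu\ge0$ and $\one^\top\mu=1$.
\item Let $\mu_j=2$ if $g_j>0$, $\mu_j=0$ if $g_j<0$, and $\mu_j\in[0,2]$ if $g_j=0$. Under this relay the origin is globally asymptotically and locally exponentially stable for~\eqref{eq:plant}, read as a differential inclusion.
\item With $v:=e^zu$ and $s:=\sum_j\mu_j\omega_j$, the plant~\eqref{eq:plant} is
\begin{equation}\label{eq:v}
\dot v=\tfrac14v-s\bar v,\qquad \dot z=\one^\top\mu-1 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Every $u$ makes an angle of at most $\pi/6$ with one of the lines $\R a_j$, so $\hat q:=\max_jq_j\ge\frac34\norm u^2$. Hence
\begin{equation}\label{eq:penalty}
f+2\sum_j\relu(g_j)\ \ge\ z-\tfrac56\hat q+2\relu(\hat q-z)=\tfrac16\hat q+|z-\hat q|\ \ge\ \tfrac1{16}\norm u^2+\tfrac1{12}|z| .
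\end{equation}
This gives the first claim in (i). Each $\phi\in\{f,g_1,g_2,g_3\}$ satisfies $\frac12u^\top\nabla_u\phi+z\,\partial_z\phi=\phi$. So, for every input,
\begin{equation}\label{eq:W}
W:=\tfrac14\norm u^2+\tfrac12z^2\qquad\text{obeys}\qquad \dot W=-f-\mu^\top g .
\end{equation}
At a KKT point $\dot W=0$ and $\mu^\top g=0$. Thus $f=0$, and $x=0$ by~\eqref{eq:penalty}. Stationarity at the origin reads $\one^\top\mu=1$, which completes (i). Under the relay, $-\dot W$ equals the left side of~\eqref{eq:penalty}, and (ii) follows. Finally, $\nabla_ug_j=u+\omega_j\bar u$, so $\dot u=(\frac54-\one^\top\mu)u-s\bar u=(\frac14-\dot z)u-s\bar u$. This is (iii).
\end{proof}

The real-linear map $v\mapsto s\bar v$ has trace zero. Whatever signal $\mu(t)$ is applied, the first equation in~\eqref{eq:v} therefore expands areas at rate $1/2$. The input can move the expanding direction but cannot remove it, much as in Earnshaw's theorem for electrostatic traps.

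\subsection{Instability under Continuous Feedback}
Consider a controller
\begin{equation}\label{eq:general}
\dot\zeta=F_1(x,\zeta),\qquad \mu=F_2(x,\zeta),
\end{equation}
with state $\zeta$ in a Euclidean space of any finite dimension. It may use all of $x$, and it may be designed specifically for~\eqref{eq:test}.

\begin{theorem}[No continuous stabilizer]\label{thm:any}
Apply~\eqref{eq:general} to the program~\eqref{eq:test}.
\begin{enumerate}
\item If $F_1,F_2$ are continuous, every closed-loop equilibrium with $x=0$ is Lyapunov unstable.
\item Let $F_1,F_2$ be $\mathcal C^2$, and let $\mathcal A\subset\{x=0\}$ be a nonempty compact invariant set. Then some solution with $x(0)\ne0$ approaches $\mathcal A$ as $t\to-\infty$. In particular, $\mathcal A$ is Lyapunov unstable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s^\star$ be the value of $s$ at the equilibrium. If $s^\star=0$, then $|s|\le\frac18$ in a neighborhood, where $\frac{d}{dt}|v|^2\ge\frac14|v|^2$. Otherwise $Q:=-\frac12\Re(\overline{s^\star}v^2)$ satisfies
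\[
\dot Q=\tfrac12Q+\Re(\overline{s^\star}s)|v|^2\ge\tfrac12Q
\]
in a neighborhood. In either case the function is positive at points arbitrarily close to the equilibrium, and solutions from these points leave a fixed bounded neighborhood. This proves (i).

For (ii), work in the coordinates $(v,z,\zeta)$ and multiply the vector field by a smooth, compactly supported cutoff equal to one near $\mathcal A$. The time-one map $\varphi$ is the identity outside a cube, so it defines a $\mathcal C^2$ diffeomorphism of a torus. The compact invariant set $\mathcal A$ carries an invariant probability measure. Choose $X\in\mathcal A$ at which Lemma~\ref{lem:pesin} applies.

Since $v=0$ along the orbit of $X$, the $v$-component $\delta v$ of a tangent vector evolves by itself, according to $\delta\dot v=\frac14\delta v-s\,\overline{\delta v}$. The fundamental matrix of this equation has determinant $e^{t/2}$. If $\delta v$ vanished on $E^u$, every initial $\delta v$ would be the $v$-component of a vector in $E^{cs}$. The determinant would then grow subexponentially, which is false. So the disk in Lemma~\ref{lem:pesin} contains a point with $v\ne0$. The backward orbit of this point approaches $\mathcal A$, and hence solves the original equations at all sufficiently negative times. It never meets the invariant set $\{v=0\}$. A time shift gives the required solution.
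\end{proof}

Item (i) covers SPPID, the law of~\cite{LiuHu}, and any derivative scheme whose algebraic loop has a solution continuous in the state. By Lemma~\ref{lem:test}(ii), continuity cannot be dropped.

\section{Lower Bound on the Accuracy of SPPID}\label{sec:lower}
An unstable set can still attract many trajectories, and Theorem~\ref{thm:any} gives no estimate of the error. The next result addresses both points for SPPID.

\begin{theorem}[Error floor for all gains]\label{thm:lower}
There is an absolute constant $\eps>0$ with the following property. Let $k_p,k_i>0$, $k_d\ge0$ and
\[
K:=(1+k_i)(1+k_p+k_i+k_d).
\]
On the program~\eqref{eq:test}, all solutions of~\eqref{eq:plant},~\eqref{eq:ineq} exist for $t\ge0$. For Lebesgue-almost every $(x(0),\xi(0))\in\R^3\times\R^3_{\ge0}$,
\[
\limsup_{t\to\infty}\norm{x(t)}\ge\eps/\sqrt K .
\]
\end{theorem}
\begin{proof}
Throughout, $C$ denotes absolute constants, independent of $\eps$ and of the gains, and $\eps<\frac12$ is small in terms of them. Put $G:=1+k_p+k_d$. Each of $(1+k_i)G$, $k_i^2$ and $\eta$ is at most $K$.

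\textbf{Forward completeness.}
By~\eqref{eq:ineq}, $\xi^\top(\mu-\xi)\le\mu^\top(\mu-\xi)=k_p\mu^\top g+k_d\mu^\top J_g\dot x$. Also $\mu^\top J_g\dot x=-(\dot x+\nabla f)^\top\dot x\le\frac14\norm{\nabla f}^2$. With~\eqref{eq:W},
\[
\frac d{dt}\Big(W+\frac{\norm\xi^2}{2\eta}\Big)\le-f+\frac{k_d}{4k_p}\norm{\nabla f}^2 .
\]
The right side is at most a gain-dependent multiple of $1+W$, so there is no finite escape time.

\textbf{A dissipation inequality.}
Write the controller as
\begin{equation}\label{eq:split}
\mu=\relu(\xi+b-\beta\one),\qquad b:=k_pq+k_d\dot q,\qquad\beta:=k_pz+k_d\dot z .
\end{equation}
Let $\Delta$ denote the difference between two solutions. Firm nonexpansiveness of $\relu$ gives $\norm{\Delta\mu}^2\le\Delta\mu^\top(\Delta\xi+\Delta b-\Delta\beta\,\one)$. As $\one^\top\Delta\mu=\Delta\dot z$, this implies $\Delta\mu^\top(\Delta\mu-\Delta\xi)+k_p\Delta z\,\Delta\dot z\le\Delta\mu^\top\Delta b$. Hence $N:=\eta(\Delta z)^2+\norm{\Delta\xi}^2$ satisfies
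\begin{equation}\label{eq:diss}
\frac{\dot N}{2k_i}\le\Delta\mu^\top\Delta b-\norm{\Delta\mu-\Delta\xi}^2 .
\end{equation}
By~\eqref{eq:v}, each $q_j$ and $\dot q_j$ is $e^{-2z}$ times a quadratic form in $v$ whose coefficients are affine in $\mu$. Therefore
\begin{align}
\norm b_1&\le CG|v|^2(1+\norm\mu)&&\text{if }|z|\le1,\label{eq:b1}\\
\norm{\Delta b}&\le CG\big(r|\Delta v|+r^2|\Delta z|+r^2\norm{\Delta\mu}\big)&&\text{if }|v|\le r,\ |z|\le1,\ \norm\mu\le2\text{ on both solutions}.\label{eq:b2}
\end{align}

Call a solution \emph{trapped} if $\xi(0)\ge0$ and $\norm{x(t)}\le\eps/\sqrt K$ for all $t\ge0$. Along it, $|v|\le r:=2\eps/\sqrt K$. Call it \emph{settled} if, in addition, for all $t\ge0$,
\begin{equation}\label{eq:settled}
|\one^\top\xi-1|\le3\eps,\qquad\norm{\mu-\xi}_1\le40\eps .
\end{equation}

\textbf{Trapped solutions eventually satisfy~\eqref{eq:settled}.}
The quantity $D:=\one^\top\xi-1$ obeys $\dot D=k_i(\dot z-D)$, that is,
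\[
\tfrac d{dt}(D-k_iz)=-k_i\big[(D-k_iz)+k_iz\big].
\]
Since $k_i|z|\le\eps$, we get $\limsup|D|\le2\eps$. So $|D|\le3\eps$ from some time on, and we restrict attention to such times. By~\eqref{eq:b1} and $\norm\mu\le\one^\top\mu=1+\dot z$, we also have $\norm b_1\le C\eps^2(2+\dot z)\le\eps(2+\dot z)$.

Now sum the entries of~\eqref{eq:split}. If $\beta\ge10\eps$, then $\xi\ge0$ and $\max_j\xi_j\ge10\eps$ give $\dot z\le D-10\eps+\eps(2+\dot z)$, so $\dot z\le-\eps$. If $\beta\le-10\eps$, then $\dot z\ge D+30\eps-\eps(2+\dot z)$, so $\dot z\ge\eps$.

Suppose that $k_pz\ge11\eps$. Then either $\beta\ge10\eps$ or $k_d\dot z<-\eps$, and in both cases $\dot z\le-\eps/G$. The case $k_pz\le-11\eps$ is symmetric. Thus $k_p|z|\le11\eps$ from some time on. After that time $|\beta|\le11\eps$: indeed, $\beta>11\eps$ would force $\dot z<0$ and hence $\beta\le k_pz$, and likewise for the other sign. Since $\xi=\relu(\xi)$,
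\[
\norm{\mu-\xi}_1\le\norm b_1+33\eps\le\eps\big(2+3\eps+\norm{\mu-\xi}_1\big)+33\eps ,
\]
which yields~\eqref{eq:settled}.

\textbf{The multipliers move slowly.}
Take a settled solution, so that $\norm\mu_1\le2$, and a time $t_0\ge0$. Apply~\eqref{eq:diss} with the equilibrium $(0,\xi(t_0)/\one^\top\xi(t_0))$ as the second solution. Then $N(t_0)\le10\eps^2$ and $\dot N\le2k_i(\sqrt N+40\eps)\norm b$. By~\eqref{eq:b1}, $\frac d{dt}\sqrt{N+\eps^2}\le41k_i\norm b\le CK|v|^2$. Together with~\eqref{eq:settled}, this gives
\begin{equation}\label{eq:slow}
|s(t)-s(t_0)|\le C\Big(\eps+K\int_{t_0}^t|v|^2\,d\tau\Big),\qquad t\ge t_0 .
\end{equation}

\textbf{The signal $s$ stays away from zero.}
Assume also that $v(0)\ne0$, so that $v$ never vanishes. We claim that $|s|\ge\frac18$ at all times. Suppose that $|s(t_0)|<\frac18$. On any interval $[t_0,t]$ where $|s|\le\frac3{16}$, equation~\eqref{eq:v} gives $\frac d{d\tau}|v|^2\ge\frac18|v|^2$. Hence $K\int_{t_0}^t|v|^2d\tau\le8Kr^2=32\eps^2$, and~\eqref{eq:slow} gives $|s(t)|\le\frac18+C\eps<\frac3{16}$. By continuity, $|s|<\frac3{16}$ for all $t\ge t_0$. Then $|v|$ grows without bound, a contradiction.

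\textbf{An expanding cone.}
Fix a settled solution with $v(0)\ne0$ and put $\sigma(t):=\int_t^{t+1}s\,d\tau$. By~\eqref{eq:slow} and the previous step,
\[
|\sigma|\le2,\qquad|\sigma-s|+|\dot\sigma|\le C\eps,\qquad\Re(\bar\sigma s)\ge\tfrac1{64}-C\eps .
\]
Compare it with any other settled solution, whose first coordinate we denote by $v'$. Then $\Delta\dot v=\frac14\Delta v-s\,\overline{\Delta v}-\Delta s\,\overline{v'}$. Define
\[
Q:=-\tfrac12\Re\big(\bar\sigma(\Delta v)^2\big),\qquad S:=\frac N{2k_iG},\qquad Z:=\frac{(\Delta z)^2}{100K},
\]
and $\alpha:=\big(|\Delta v|,\ \norm{\Delta\mu}/\sqrt K,\ |\Delta z|/\sqrt K\big)$. First,
\[
\dot Q-\tfrac12Q=\Re(\bar\sigma s)|\Delta v|^2+\Re\big(\bar\sigma\,\Delta v\,\Delta s\,\overline{v'}\big)-\tfrac12\Re\big(\dot{\bar\sigma}(\Delta v)^2\big)\ \ge\ \tfrac1{64}\alpha_1^2-C\eps\norm\alpha^2 .
\]
Second, by~\eqref{eq:diss},
\[
\dot S-\tfrac12S\le\frac{\Delta\mu^\top\Delta b}G-\Big[\frac{\norm{\Delta\mu-\Delta\xi}^2}G+\frac{\norm{\Delta\xi}^2}{4k_iG}\Big]\ \le\ C\eps\norm\alpha^2-\tfrac14\alpha_2^2 .
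\]
Here the first term is bounded by~\eqref{eq:b2}. By the Cauchy--Schwarz inequality, the bracket is at least $\norm{\Delta\mu}^2/(G+4k_iG)\ge\norm{\Delta\mu}^2/(4K)$. Third, $2\Delta z\,\Delta\dot z\le\frac14(\Delta z)^2+12\norm{\Delta\mu}^2$, so
\[
\dot Z-\tfrac12Z\le\tfrac{12}{100}\alpha_2^2-\tfrac1{400}\alpha_3^2 .
\]
Consequently $\Theta:=Q-S-Z$ satisfies
\[
\dot\Theta-\tfrac12\Theta\ge\big(\tfrac1{400}-C\eps\big)\norm\alpha^2\ge0 .
\]
Since $\Theta\le Q$ is bounded above, we must have $\Theta(0)\le0$.

\textbf{The exceptional set is null.}
Let $\Sigma\subset\R^6$ be the set of initial states $(v,z,\xi)$ of settled solutions. It is closed, by continuous dependence on initial data. Fix a point of $\Sigma$ with $v\ne0$. Then $\Theta(0)$ is a quadratic form in $(\Delta v,\Delta z,\Delta\xi)$, and it takes positive values because $\sigma(0)\ne0$. So $\Sigma$ misses a nonempty open cone with vertex at this point, which is therefore not a density point of $\Sigma$. By Lebesgue's density theorem, $\Sigma$ has measure zero.

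A solution with $\xi(0)\ge0$ and $\limsup\norm{x(t)}<\eps/\sqrt K$ lies in $\Sigma$ at some integer time. The backward flow is locally Lipschitz on its domain, so it maps null sets to null sets. The initial states of such solutions thus lie in a countable union of null sets.
\end{proof}

\begin{remark}[A linear objective]
Consider instead minimizing $z$ subject to $(a_j^\top u)^2-\frac58\norm u^2\le z$. With $v:=e^{-z/4}u$, the plant is again~\eqref{eq:v}. With $q_j:=(a_j^\top u)^2-\frac58\norm u^2$, the relations~\eqref{eq:W} and~\eqref{eq:split}--\eqref{eq:b2} still hold. Theorems~\ref{thm:any} and~\ref{thm:lower} follow by the same proofs. Hence convexity of $g$ cannot be dropped from~\cite[Theorem~3.2]{SPPID} either.
\end{remark}

\section{Upper Bounds for General Nonlinear Programs}\label{sec:upper}
\subsection{Accuracy under MFCQ and Quadratic Growth}
We return to~\eqref{eq:nlp} and use \emph{matched PI gains}, meaning $k_d=k_d^{\rm eq}=0$, $k_p^{\rm eq}=k_p$ and $k_i^{\rm eq}=\eta$. With $\Pi_{\mathcal Y}$ the projection onto $\mathcal Y$, SPPID becomes
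\begin{equation}\label{eq:pi}
\dot x=-\nabla_xL(x,y),\qquad y=\Pi_{\mathcal Y}\big(w+k_pc(x)\big),\qquad\dot w=k_i(y-w).
\end{equation}
The residual $e:=(y-w)/k_p$ satisfies $\dot w=\eta e$ and
\begin{equation}\label{eq:e}
e-c(x)\in\{0\}^p\times\R^m_{\ge0},\qquad y_j\big(e_j-c_j(x)\big)=0\quad\text{for all }j .
\end{equation}
The next theorem shows that, for these dynamics and $k_p/(1+k_i)$ large, the test program is the worst case up to constants.

\begin{theorem}[Accuracy of PI control]\label{thm:upper}
Let $x^\star$ be a local minimizer of~\eqref{eq:nlp} with MFCQ and quadratic growth, and let $R>0$. There are $\delta,k_0,C>0$, depending only on the program, $x^\star$ and $R$, with the following property. If $k_p\ge k_0(1+k_i)$, then every solution of~\eqref{eq:pi} with $\norm{x(0)-x^\star}\le\delta$ and $\norm{w(0)},\norm{y(0)}\le R$ exists for all $t\ge0$ and satisfies
\[
\limsup_{t\to\infty}\norm{x(t)-x^\star}^2\le\frac C{k_p(1+k_i)} .
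\]
\end{theorem}
If $x(0)$ is feasible, then $\norm{y(0)}\le\norm{w(0)}$, so the condition on $y(0)$ is automatic.
\begin{proof}
Take $x^\star=0$, $f(0)=0$ and $k_0\ge1$. We first assume that $c(0)=0$, and restore inactive constraints at the end. Define the velocity energy and the augmented Lagrangian by
\[
E:=\tfrac12\norm{\dot x}^2+\tfrac\eta2\norm e^2,\qquad \Laug:=f(x)+\frac{\norm y^2-\norm w^2}{2k_p}.
\]
Since $\nabla_x\Laug=-\dot x$ and $\nabla_w\Laug=e$ (see~\cite[Theorem~3.1]{SPPID}),
\begin{equation}\label{eq:Ldot}
\tfrac d{dt}\Laug=-\norm{\dot x}^2+\eta\norm e^2 .
\end{equation}
By MFCQ, there is $C_0$ with $\norm y\le C_0(1+\norm{\nabla_xL(x,y)})$ for $y\in\mathcal Y$ and $x$ in a fixed ball about $0$. We work inside this ball. The hypotheses give $E(0)\le E_0$, with $E_0$ independent of the gains. Set $B:=R+C_0(2+\sqrt{2E_0+2})$. Below, constants may depend on the program and on $B$, but not on the gains.

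\textbf{Choosing a multiplier for each direction.}
Let $P$ be the orthogonal projector onto the span of $\mathcal D$. By~\eqref{eq:second}, each unit vector of this span has a neighborhood and a multiplier $\psi\in\Lambda$ such that $d^\top H(\psi)d>0$ for all unit $d\in\mathcal D$ in the neighborhood. The map $H$ is affine and $\Lambda$ is convex. A smooth partition of unity therefore gives a Lipschitz map $\psi_0$, from the unit sphere of the span to $\Lambda$, with $d^\top H(\psi_0(d))d>0$ for unit $d\in\mathcal D$. Fix $\bar\psi\in\Lambda$ and let
\[
\psi_\eta(x):=\bar\psi+\min\{1,\sqrt\eta\norm{Px}\}\big(\psi_0(Px/\norm{Px})-\bar\psi\big),
\]
with $\psi_\eta(x):=\bar\psi$ if $Px=0$. This map takes values in $\Lambda$ and is $C\sqrt\eta$-Lipschitz as a function of $Px$.

Apply Lemma~\ref{lem:growth} in the Appendix to the set $\Gamma$ of pairs $(d,\psi)$ with $\norm d=1$ such that either $\norm{Pd}\le\frac12$ and $\psi\in\Lambda$, or $\norm{Pd}\ge\frac12$ and $\psi=\psi_0(Pd/\norm{Pd})$. We obtain $\gamma,\rho>0$ such that, for small $x$,
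\begin{align}
f(x)+\psi^\top e+\rho\norm e^2&\ge\gamma\norm x^2\qquad\text{for some }\psi\in\Lambda,\label{eq:G1}\\
f(x)+\psi_\eta(x)^\top e+\rho\norm e^2&\ge\gamma\norm x^2-C/\eta .\label{eq:G2}
\end{align}
To see~\eqref{eq:G2}, note that $(x/\norm x,\psi_\eta(x))\in\Gamma$ unless $\norm x\le2/\sqrt\eta$. In that case the left side is at least $L(x,\psi_\eta(x))\ge-C\norm x^2$, which suffices.

\textbf{Differentiating $\norm x^2$.}
We claim that there is $\eps_1\in(0,1)$ such that $\norm x,\norm{\dot x}\le\eps_1$ and $\norm y\le B$ imply
\begin{equation}\label{eq:key}
x^\top\dot x\le-2\big(f(x)+y^\top e\big)+\gamma\norm x^2+C\norm e^2+C\norm{\dot x}\norm e .
\end{equation}
Uniformly in $\norm y\le B$, Taylor's theorem gives
\[
x^\top\dot x=-2L(x,y)+x^\top\nabla_xL(0,y)+o(\norm x^2),
\]
and $L(x,y)=f(x)+y^\top e$ by~\eqref{eq:e}. Also $\norm{\nabla_xL(0,y)}\le\norm{\dot x}+C\norm x$.

Let $F$ be the smallest face of $\mathcal Y$ containing $y$. On each of the finitely many faces that miss $\Lambda$, the function $\norm{\nabla_xL(0,\cdot)}$ has a positive minimum over the ball of radius $B$. So $F$ meets $\Lambda$ when $\eps_1$ is small. Lemma~\ref{lem:hoffman} then gives $\hat y\in F\cap\Lambda$ with $\norm{y-\hat y}\le C(\norm{\dot x}+\norm x)$. By~\eqref{eq:e}, $c_j(x)=e_j$ on the support of $y-\hat y$. Therefore
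\[
x^\top\nabla_xL(0,y)=(y-\hat y)^\top J_c(0)x\le C(\norm{\dot x}+\norm x)(\norm e+\norm x^2).
\]
Young's inequality applied to $\norm x\norm e$ now yields~\eqref{eq:key} for small $\eps_1$.

\textbf{Confinement and the bound $C/k_p$.}
Let $\delta<\delta_1\le\eps_1$, with $\delta_1$ small enough for~\eqref{eq:G1} and~\eqref{eq:G2}. Let $t_1\le\infty$ be the first time at which $\norm x=\delta_1$ or $\norm y=B$. On $[0,t_1)$ we have $\norm w\le B$, since $w$ is an average of $w(0)$ and past values of $y$. Hence
\[
\norm e\le2B/k_p,\qquad\eta\norm e^2\le4B^2/k_0,\qquad|\Laug-f|\le C/k_p .
\]
By~\eqref{eq:e}, $\dot y^\top(\dot e-J_c\dot x)=0$ almost everywhere. Indeed, in each inequality component one of the nonnegative functions $y_j$ and $e_j-c_j$ is at its minimum. As $\dot w=\dot y-k_p\dot e$, it follows that
\[
\dot E=-\dot x^\top\nabla_x^2L(x,y)\dot x-\dot y^\top J_c\dot x+\dot w^\top\dot e=-\dot x^\top\nabla_x^2L(x,y)\dot x-k_p\norm{\dot e}^2\le\ell\norm{\dot x}^2
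\]
for a constant $\ell$. By~\eqref{eq:Ldot}, $Y:=E+(\ell+1)\Laug$ satisfies $\dot Y\le-2Y+C(\delta_1+1/k_0)$. Thus
\[
E(t)\le E_0\exp(-2t)+C(\delta_1+1/k_0),\qquad t<t_1 .
\]
Fix $\delta_1$, and take $k_0$ large, so that the last term is at most $\eps_1^2/4$. Fix $T$ with $E_0\exp(-2T)\le\eps_1^2/4$. Then $\norm y\le C_0(1+\sqrt{2E_0+2})<B$ on $[0,t_1)$, and $\norm{\dot x}\le\eps_1$ on $[T,t_1)$.

For $t\le T$ with $t<t_1$, equations~\eqref{eq:Ldot} and~\eqref{eq:G1} give $\gamma\norm x^2\le C(\delta+(1+T)/k_0)$. So $\norm x\le\delta_1/2$ at these times, if $\delta$ and $1/k_0$ are small. On $[T,t_1)$, equations~\eqref{eq:G1} and~\eqref{eq:key} give
\[
x^\top\dot x\le-\gamma\norm x^2+C/k_p ,
\]
which preserves $\norm x\le\delta_1/2$ for large $k_0$. Hence $t_1=\infty$ and $\limsup\norm x^2\le C/k_p$.

\textbf{The bound $C/\eta$.}
Let $\mathcal I:=\{j:P\nabla c_j(0)\ne0\}$, which contains only inequality indices. Choose $\bar d$ in the relative interior of $\mathcal D$. For $j\in\mathcal I$, the functional $\nabla c_j(0)^\top$ is nonpositive and not identically zero on $\mathcal D$. After scaling $\bar d$, we may thus assume $\nabla c_j(0)^\top\bar d\le-1$ for $j\in\mathcal I$. Since $P\nabla f(0)=0$,
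\[
P\dot x=-\sum_{j\in\mathcal I}y_jP\nabla c_j(0)+O(\norm x),\qquad\text{and so}\qquad\sum_{j\in\mathcal I}y_j\le\bar d^\top\dot x+C\norm x .
\]
Combining these two relations with the Lipschitz bound on $\psi_\eta$, we find a constant $C_1$ such that, almost everywhere,
\[
\frac d{dt}\frac{\norm{w-\psi_\eta(x)}^2}\eta\le2(w-\psi_\eta)^\top e+\frac{C\norm{P\dot x}}{\sqrt\eta}\le2(w-\psi_\eta)^\top e+\frac{C_1\bar d^\top\dot x+C\norm x}{\sqrt\eta}.
\]
For $t\ge T$, equations~\eqref{eq:G2} and~\eqref{eq:key} and Young's inequality give a constant $C_2$ with
\[
x^\top\dot x\le-\gamma\norm x^2+2(\psi_\eta-y)^\top e+(k_p+C)\norm e^2+\frac{C_2}{k_p}\norm{\dot x}^2+\frac C\eta .
\]
Now set
\[
V:=\frac{\norm x^2}2+\frac{\norm{w-\psi_\eta(x)}^2}\eta-\frac{C_1\bar d^\top x}{\sqrt\eta}+\frac{C_2}{k_p}\Laug .
\]
Add the last two estimates to $C_2/k_p$ times~\eqref{eq:Ldot}, and use $w-y=-k_pe$. This gives
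\[
\dot V\le-\gamma\norm x^2+\frac{C\norm x}{\sqrt\eta}+\frac C\eta-(k_p-C-C_2k_i)\norm e^2\le-\frac\gamma2\norm x^2+\frac C\eta
\]
for large $k_0$. Since $|\Laug|\le C(\norm x+1/k_p)$ and $k_p\ge\sqrt\eta$, we also have $\big|V-\frac12\norm x^2\big|\le\frac14\norm x^2+C/\eta$. Thus $\dot V\le-\frac23\gamma V+C/\eta$, and $\limsup\norm x^2\le C/\eta$. The stated bound follows from $\min\{1/k_p,1/\eta\}\le2/(k_p+\eta)$.

\textbf{Inactive constraints.}
In general, apply the argument to the program without its inactive constraints. Take $\delta_1$ so small that these are at most $-\gamma_1<0$ for $\norm x\le\delta_1$, and take $k_0\ge R/\gamma_1$. For inactive $j$, the functions $\mu_j=0$ and $\xi_j(t)=\xi_j(0)\exp(-k_it)$ then extend the reduced solution to the solution of the full system.
\end{proof}

The two bounds combine as follows.

\begin{corollary}[Exact order of the error]\label{cor:sharp}
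There are absolute constants $\delta,k_0,C>0$ with the following property. On~\eqref{eq:test}, let $k_d=0$ and $k_p\ge k_0(1+k_i)$. For almost every initial state with $x(0)$ feasible, $\norm{x(0)}\le\delta$, $\xi(0)\ge0$ and $\norm{\xi(0)}\le1$,
\[
\frac1{C\sqrt{k_p(1+k_i)}}\le\limsup_{t\to\infty}\norm{x(t)}\le\frac C{\sqrt{k_p(1+k_i)}} .
\]
\end{corollary}
\begin{proof}
In this range $K\le2k_p(1+k_i)$. Apply Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with $R=1$.
\end{proof}

\subsection{Convergence under SOSC}
Nonuniqueness of the multipliers does not by itself cause an error floor. The floor disappears locally when one multiplier serves all directions in~\eqref{eq:second}. The next result is a continuous-time analogue of~\cite{FS}, and its proof uses the Lyapunov function of~\cite[Theorem~3.2]{SPPID}.

\begin{theorem}[SOSC without a constraint qualification]\label{thm:sosc}
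Let SOSC hold at a KKT point $(x^\star,y^\star)$ of~\eqref{eq:nlp}. There is $\bar k>0$ with the following property. Let $k_p,k_p^{\rm eq}\ge\bar k$, $k_i,k_i^{\rm eq}>0$, $k_d^{\rm eq}\ge0$ and $k_d=0$. Then the equilibrium $(x,w)=(x^\star,y^\star)$ of SPPID is Lyapunov stable, and $x(t)\to x^\star$ from all nearby initial states.
\end{theorem}
\begin{proof}
Near the equilibrium, inactive constraints have $\mu_j=0$ and $\dot\xi_j=-k_i\xi_j$. We may therefore assume that $x^\star=0$, $f(0)=0$ and $c(0)=0$. Put $\tilde y:=(\nu+k_p^{\rm eq}h,\mu)$ and $e:=(h,(\mu-\xi)/k_p)$. Then~\eqref{eq:e} holds with $\tilde y$ in place of $y$, and $(\tilde y-w)^\top e\ge\bar k\norm e^2$. Moreover, $M(x)\dot x=-\nabla_xL(x,\tilde y)$, where $M:=I+k_d^{\rm eq}J_h^\top J_h$. Let
\[
V:=\tfrac12x^\top M(0)x+\frac{\norm{\nu-\lambda^\star}^2}{2k_i^{\rm eq}}+\frac{\norm{\xi-\mu^\star}^2}{2\eta}.
\]
As the state tends to the equilibrium, $\dot x\to0$ and $\tilde y\to y^\star$. Taylor's theorem and~\eqref{eq:e} then give
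\begin{align*}
\dot V&=-2L(x,y^\star)-(\tilde y-y^\star)^\top c(x)+(w-y^\star)^\top e+o(\norm x^2)\\
&\le-2L(x,y^\star)-(y^\star)^\top(e-c(x))-\bar k\norm e^2+o(\norm x^2).
\end{align*}
Apply Lemma~\ref{lem:growth} with $\Gamma=\{\norm d=1\}\times\{y^\star\}$ and take $\bar k=2\rho$. Then $\dot V\le-\gamma\norm x^2$ near the equilibrium, which proves stability. Along nearby solutions, $\norm x^2$ is integrable and $\dot x$ is bounded, so $x(t)\to0$.
\end{proof}

\section{A Closed-Form Example}\label{sec:example}
For $k_i\le\frac32$, the test program has an explicit periodic solution. Let
\[
r_0^2:=\frac1{3(k_p+k_ik_d)},\qquad\Omega^2:=\frac{k_ik_p}{8k_p+8k_ik_d+4k_d},\qquad u(t):=r_0e^{\ii\Omega t},\qquad z:=\frac{r_0^2}2 .
\]
Then $g_j=\frac12\Re(\bar\omega_ju^2)$ is a sinusoid of frequency $2\Omega$. The unsaturated controller has the periodic response
\[
\mu_j=\tfrac13+\tfrac12\Re(\bar\omega_j\chi u^2),\qquad\chi:=\Big(1+\frac{k_i}{2\ii\Omega}\Big)(k_p+2\ii\Omega k_d).
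\]
Hence $\one^\top\mu=1$ and $s=\frac34\chi u^2$. The plant equation reduces to $\frac34\chi r_0^2=\frac14-\ii\Omega$, which the chosen $r_0$ and $\Omega$ satisfy. The oscillation of $\mu_j$ has amplitude $\frac23|\frac14-\ii\Omega|$. This is at most $\frac13$ because $\Omega^2\le k_i/8\le\frac3{16}$, so the controller is indeed unsaturated.

Along this orbit every residual $g_j$ has mean zero, yet $\max_jg_j\ge r_0^2/4$ at every instant. The integrator enforces the constraints on average, while the state is never feasible.

\section{Discussion and Conclusion}\label{sec:conclusion}
The local behavior of SPPID depends on the order of the quantifiers in the second-order condition. If one multiplier gives positive curvature in all critical directions, sufficiently large fixed gains give local convergence. If the multiplier must depend on the direction, there may be no continuous stabilizing feedback. Under MFCQ and quadratic growth, the worst-case local error of matched PI control has order $[k_p(1+k_i)]^{-1/2}$ when $k_p/(1+k_i)$ is large. The derivative term in~\eqref{eq:ineq} does not remove this error, and cannot improve its order while $k_d=O(k_p)$.

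Several cases are not covered. The upper bound assumes zero derivative gains and $k_i$ small relative to $k_p$, and we do not know whether Theorem~\ref{thm:lower} is sharp outside this range. The lower bound concerns the limit superior of the error and fixed gains. For general controllers, Theorem~\ref{thm:any} gives instability but no quantitative floor. Gains that grow with time and discretizations of~\eqref{eq:pi} are natural subjects for further work.

\appendix
\section{A Uniform Growth Estimate}
The following lemma is the classical growth argument for augmented Lagrangians, made uniform over a compact family of directions and multipliers.

\begin{lemma}[Uniform growth]\label{lem:growth}
Let $x^\star=0$, $f(0)=0$ and $c(0)=0$. Let $\Gamma\subset\{\norm d=1\}\times\Lambda$ be compact, and assume that $d^\top H(\psi)d>0$ whenever $(d,\psi)\in\Gamma$ and $d\in\mathcal D$. Then there are $\gamma,\rho>0$ such that
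\[
f(x)+\psi^\top e+\rho\norm e^2\ \ge\ L(x,\psi)+\tfrac12\psi^\top\big(e-c(x)\big)+\rho\norm e^2\ \ge\ \gamma\norm x^2
\]
for all sufficiently small $x\ne0$, all $\psi$ with $(x/\norm x,\psi)\in\Gamma$, and all $e\in c(x)+\{0\}^p\times\R^m_{\ge0}$. At $x=0$ the inequalities hold for every $\psi\in\Lambda$.
\end{lemma}
\begin{proof}
The first inequality and the case $x=0$ follow from $\psi^\top(e-c(x))\ge0$. If the second inequality fails for every choice of constants, there are admissible $(x_k,\psi_k,e_k)$ with $x_k\to0$ and
\[
L(x_k,\psi_k)+\tfrac12\psi_k^\top\big(e_k-c(x_k)\big)+k\norm{e_k}^2<\norm{x_k}^2/k .
\]
Along a subsequence, $(x_k/\norm{x_k},\psi_k)\to(d,\psi)\in\Gamma$. The first term on the left is $\frac12x_k^\top H(\psi_k)x_k+o(\norm{x_k}^2)$, and the other two are nonnegative. Hence
\[
d^\top H(\psi)d\le0,\qquad e_k=o(\norm{x_k}),\qquad\psi_k^\top\big(e_k-c(x_k)\big)=O(\norm{x_k}^2).
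\]
It follows that $(e_k-c(x_k))/\norm{x_k}\to-J_c(0)d$. This limit lies in $\{0\}^p\times\R^m_{\ge0}$ and is orthogonal to $\psi$. So $\nabla f(0)^\top d=-\psi^\top J_c(0)d=0$, and $d\in\mathcal D$. This contradicts the assumption on $\Gamma$.
\end{proof}
\end{document}
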